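# Finite-Time Collapse and Branching in Infinitely Wide Neural Networks with Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Littwin et al. (2021) reduced the training of an infinitely wide network with a finite bottleneck to equations in function space, and concluded that the initial functions determine the whole trajectory. They assume a twice differentiable activation, and state that their results extend to ReLU. We find exactly how far the assumption can be lowered among the activations $\max(z,0)^p$. For $p\ge 3/2$ the equations almost surely have a unique solution. For $1\le p<3/2$, uniqueness fails with positive probability on every nondegenerate training set. The features collapse exactly onto one ray in finite time, and the equations then branch into uncountably many solutions with different loss curves. For ReLU networks with a bottleneck of dimension $d\ge2$, trained on clustered inputs with large, unequal positive labels, this happens with probability at least $1-2^{-1-d/2}$.

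## 1 Introduction

Infinite width limits replace a large random system by closed equations. This holds in the kernel regime (Jacot et al., 2018) and in the feature learning regime (Yang & Hu, 2021). Keeping one layer finite gives a different limit. Its Bayesian version was studied by Agrawal et al. (2020) and Aitchison (2020), its changing tangent kernel by Liu et al. (2020), and its linear case by Zhu et al. (2022).

Littwin et al. (2021) derived the gradient flow equations of this limit. Since these involve only frozen kernels, they inferred that training is deterministic given the initial state. Their derivation needs two derivatives of the activation. Their experiments use ReLU, understood as a limit of softplus activations taken after the infinite width limit.

In this work we show that the inference has a sharp regularity threshold, and that ReLU lies below it. Each example with a positive residual raises a small peak in the decoder at its own feature. When the activation is rough, the peaks are sharp enough to merge the features in finite time. If a residual later changes sign, the merged peak repels that feature, and the equations do not determine when it leaves.

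Non-uniqueness is known for finite ReLU networks with a neuron on a kink (E & Wojtowytsch, 2020), and Kumar & Haupt (2024) exclude it by assumption. The branching found here survives averaging over infinitely many neurons, is reached from Gaussian initialization, and also occurs for continuously differentiable activations. The collapse resembles neural collapse (Papyan et al., 2020), which Jacot et al. (2025) prove in approximate form for wide networks with weight decay. Ours concerns directions only, is exact, and needs no regularizer.

The closest mechanism is finite-time aggregation of particles under a pointy potential (Bertozzi et al., 2009; Carrillo et al., 2014), where one shows that the outermost particle moves inward. That argument does not apply here. The encoder's kernel mixes the forces on different examples, and the initial decoder adds a rough random potential. The features are also attracted to their whole past, as in self-attracting diffusions (Cranston & Le Jan, 1995).

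## 2 Bottleneck Networks With Rough Activations

**Setup.** The network is $\mathcal F=f\circ g$, with a bottleneck of dimension $d\ge2$. The decoder $f$ is the infinite width limit of
$$f_n(x)=\frac1{\sqrt n}\sum_{k=1}^n v_k\,\phi\big(\langle W_k,x\rangle/\sqrt d\big),\qquad \phi(z)=\max(z,0)^p,\quad p\ge1,$$
with standard Gaussian weights. We train on inputs $\xi_1,\dots,\xi_N$, $N\ge2$, with loss $\mathcal L=\frac12\sum_i(y_i-\mathcal F(\xi_i))^2$.

The encoder $g$ enters only through its neural tangent kernel (NTK) matrix $\Theta\in\mathbb R^{N\times N}$ and the initial features. We assume that $\Theta$ is positive definite, and that the initial features form a nondegenerate Gaussian vector independent of the decoder. A one-hidden-layer ReLU encoder satisfies this on pairwise non-parallel inputs, because the functions $W\mapsto\max(\langle W,\xi_i\rangle,0)$ have distinct kinks and are therefore linearly independent.

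**Notations.** We write $g_i(t)$ for the feature of $\xi_i$, and set
$$q=2p-1,\qquad \Omega=\mathbb R^d\setminus\{0\},\qquad \mathcal S=\{1/2\le|x|\le2\},\qquad \hat x=x/|x|.$$
When $p<3/2$ we fix $\beta\in(q-1,q/2)$. The positive constants $c,C$ may change between lines.

### 2.1 Preliminaries

Let $Z_x=\langle W,x\rangle/\sqrt d$ with $W$ standard Gaussian. The initial decoder $f_0$ is a centered Gaussian process with covariance $\Sigma$, and the decoder's NTK is $\mathcal K$, where
$$\Sigma(x,x')=\mathbb E\,\phi(Z_x)\phi(Z_{x'}),\qquad \mathcal K(x,x')=\Sigma(x,x')+\frac{\langle x,x'\rangle}{d}\,\mathbb E\,\phi'(Z_x)\phi'(Z_{x'}).$$
Put $\Xi=\nabla_x\mathcal K$. For ReLU, the formulas of Cho & Saul (2009) give
$$\Xi(x,x')=\frac{|x'|}{2\pi d}\Big[2(\pi-\theta)\hat x'+\sin\theta\,\hat x+\cos\theta\,\mathsf n\Big].\tag{1}$$
Here $\theta$ is the angle between $x$ and $x'$, and $\mathsf n$ is the unit vector along the component of $x'$ orthogonal to $x$. At $\theta\in\{0,\pi\}$ this vector is undefined, and we let it range over the unit ball of $x^\perp$. Lemma 2(iv) justifies this convention. For $p>1$, $\Xi$ is single valued and continuous.

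**Lemma 1 (Regularity).** *The following hold uniformly on compact subsets of $\Omega$.*

*(a) If $p\ge3/2$, then $\Xi$ and, almost surely, $\nabla f_0$ have modulus of continuity $O(\delta\log(1/\delta))$.*

*(b) If $p<3/2$, then $f_0\in C^{1,\beta}$ almost surely, $\Sigma$ is $C^2$, and $\Xi$ is $(q-1)$-Hölder (bounded if $q=1$). Moreover,*
$$\mathcal K(z,x')\le\mathcal K(x,x')+\langle\zeta,z-x\rangle+C|z-x|^2\qquad\text{for }\zeta\in\Xi(x,x').\tag{2}$$
*There are $k_0,k_1>0$ such that, for unit $e$ and small $x,x'\perp e$,*
$$\mathcal K(e+x,e+x')=k_0-k_1|x-x'|^q+O(|x|^2+|x'|^2).\tag{3}$$

**Training.** In integral form, the equations of Littwin et al. are
$$f_t(x)=f_0(x)+\sum_j\int_0^tr_j(s)\,\mathcal K(x,g_j(s))\,ds,$$
$$\mathcal J_t(x)=\nabla f_0(x)+\sum_j\int_0^tr_j(s)\,\Xi(x,g_j(s))\,ds,$$
$$\dot g_i=\sum_j\Theta_{ij}r_jJ_j,\qquad J_j\in\mathcal J_t(g_j(t))\quad\text{for a.e. }t.\tag{4}$$
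The integral of a set-valued function is the set of integrals of its measurable selections. For $p>1$, $\mathcal J_t(x)$ is the single vector $\nabla f_t(x)$.

A *trajectory* consists of locally Lipschitz functions $g_i(t)\in\Omega$ and $r_i(t)\in\mathbb R$ satisfying (4). It is a *solution* if $r_i=y_i-f_t(g_i)$. Solutions are continued as long as possible, and are stopped if a feature reaches the origin. By homogeneity, $\mathcal J_t(ax)=a^{p-1}\mathcal J_t(x)$ for $a>0$, and $\langle\zeta,x\rangle=pf_t(x)$ for $\zeta\in\mathcal J_t(x)$.

**Lemma 2 (Solutions).**

*(i) Along a trajectory, every Lipschitz curve $z(t)\in\Omega$ satisfies $\frac d{dt}f_t(z)=(\partial_tf_t)(z)+\langle\zeta,\dot z\rangle$ for a.e. $t$ and all $\zeta\in\mathcal J_t(z)$. Hence solutions obey*
$$\dot r=-Gr,\qquad G_{ij}=\mathcal K(g_i,g_j)+\Theta_{ij}\langle J_i,J_j\rangle.\tag{5}$$

*(ii) A uniform limit of equi-Lipschitz trajectories with features in a compact subset of $\Omega$ is a trajectory.*

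*(iii) Solutions exist. They can be continued from any time, even after displacing the features.*

*(iv) Let $p=1$. The initial decoders for the softplus activations $\phi_m(z)=m^{-1}\log(1+e^{mz})$ can be coupled to converge in probability to $f_0$ in $C^1_{\rm loc}(\Omega)$. Along a subsequence on which they converge, every locally uniform limit in $\Omega$ of the softplus solutions is a solution.*

## 3 Collapse and Branching in Function Space

A trajectory is *collapsed* on an interval of positive length if $g_i(t)=a_i(t)e$ there for all $i$, with $a_i>0$ and a fixed unit vector $e$. For a collapsed solution, $a$ and $b=f_t(e)$ obey
$$\dot a_i=pb\sum_j\Theta_{ij}r_ja_j^{p-1},\qquad \dot b=k_0\sum_jr_ja_j^p,\qquad r_i=y_i-ba_i^p.\tag{6}$$

Our main tool says that, below $p=3/2$, features cannot stay nearly collapsed without collapsing exactly. Call a trajectory *$H$-regular* on an interval if, throughout it, $H^{-1}\le r_i,|g_i|\le H$, $|\dot r_i|\le H$, and
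$$|\zeta|\le H,\qquad f_t(z)\le f_t(x)+\langle\zeta,z-x\rangle+H|z-x|^{1+\beta}\tag{7}$$
for all $x,z\in\mathcal S$ and $\zeta\in\mathcal J_t(x)$. By Lemma 1, a trajectory with $r>0$ on $[0,T]$ is $H$-regular there for some $H$.

**Lemma 3 (Near collapse forces collapse).** *Let $1\le p<3/2$. Fix $\Theta$, $H$ and a positive probability vector $\mu\in\mathbb R^N$. If $p=1$, assume that no subset of indices has $\mu$-mass $1/2$. There is $\delta_0>0$, and for each $h\in(0,1]$ there is $\rho_0>0$, with the following property.*

*Suppose that on $[t_0,t_0+h]$ a trajectory is $H$-regular, the angle between any $g_i(s)$ and $g_j(t)$ is at most $\rho_0$, and*
$$\Big|\frac{r_i|g_i|^p}{\sum_jr_j|g_j|^p}-\mu_i\Big|\le\delta_0\mu_i\qquad\text{for all }i.$$
*Then it is collapsed on $[t_0+h/2,t_0+h]$.*

Let $\mathcal O$ be the set of $(a,b)$ with $a>0$ and $r>0$ from which (6) exits the region $\{r>0\}$ transversally. This means that there is a first time at which a residual vanishes, that $a$ is positive up to and including this time, and that each residual vanishing then has negative derivative. The set $\mathcal O$ is open.

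**Lemma 4 (Branching).** *Let $1\le p<3/2$. Suppose a solution has $r>0$ on $[0,t_1]$, is collapsed on $[t_0,t_1]$, and has $(a,b)(t_1)\in\mathcal O$ with exit time $t_*$. Then it stays collapsed until $t_*$, and (6) continues it as a solution beyond $t_*$. For every $t_2>t_*$ close enough to $t_*$, another solution agrees with this continuation up to $t_2$, and has strictly smaller loss immediately afterwards.*

These two lemmas lead to the threshold.

**Theorem 1 (Sharp threshold for determinism).** *Fix any encoder and inputs as in Section 2, and any label vector $y\ne0$.*

*(a) If $p\ge3/2$, then almost surely the solution is unique and is not collapsed on any interval.*

*(b) If $1\le p<3/2$, then with positive probability every solution is collapsed on some interval, and there are uncountably many solutions with pairwise different loss curves.*

A single unit has a locally Lipschitz derivative only when $p\ge2$, so averaging over infinitely many units gains half a derivative. Since $\phi\in H^s_{\rm loc}$ for $s<p+1/2$, part (b) also shows that no local Sobolev assumption of order $s<2$ guarantees determinism. For $1<p<3/2$ the equations are single valued, so the branching does not come from the convention in (1).

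## 4 Branching With High Probability in ReLU Networks

The event used for Theorem 1(b) may be rare. We now give data on which the conclusion is typical, for the architecture in the experiments of Littwin et al.

**Theorem 2.** *Let the encoder and decoder be one-hidden-layer ReLU networks, and fix $\xi_*\ne0$. With probability at least $1-2^{-1-d/2}$ over the initialization, $\xi_*$ has a neighborhood with the following property.*

*Take any $N\ge2$ pairwise non-parallel inputs in it. For almost every positive probability vector $y$ with $\max_iy_i\ge2\min_iy_i$, and all sufficiently large $Y$, both conclusions of Theorem 1(b) hold for the labels $Yy$.*

The neighborhood depends on the initialization, but not on $N$ or $y$. The collapse holds for every solution, so by Lemma 2(iv) it holds for every limit of the softplus dynamics.

## 5 Conclusion

Among rectified powers, the function space equations of a bottleneck network almost surely determine its training exactly when $p\ge3/2$. Below this threshold, the features can merge in finite time and separate at a time that the equations leave free. Our results concern the limiting equations. We do not determine which branch finite networks or a particular smoothing select, or whether that selection is random.

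## A Proof of Lemma 1

Endpoint expansions of this kind appear in Bietti & Bach (2021) and Holzmüller & Schölpple (2026). We derive the form needed for real $p$.

For $s\ge0$ let $\kappa_s(\lambda)=\mathbb E[Z_+^s(Z')_+^s]$, where $Z,Z'$ are standard Gaussians with correlation $\lambda$, and $z_+^0=1_{z>0}$. With $\lambda=\langle\hat x,\hat x'\rangle$,
$$\Sigma=(|x||x'|/d)^p\kappa_p(\lambda),\qquad \mathcal K=(|x||x'|/d)^p\big[\kappa_p(\lambda)+p^2\lambda\kappa_{p-1}(\lambda)\big].$$
Mehler's formula gives $\kappa_s=\sum_nb_n\lambda^n$, where $b_n=c_n^2/n!$ and $c_n=\mathbb E[Z_+^s\mathrm{He}_n(Z)]$. Gaussian integration by parts, applied to $z_+^{s+1}$, gives $(s+1)c_n=c_{n+2}+(n+1)c_n$. Thus $(n+1)(n+2)b_{n+2}=(n-s)^2b_n$, that is,
$$(1-\lambda^2)\kappa_s''+(2s-1)\lambda\kappa_s'-s^2\kappa_s=0.$$
The points $\pm1$ are regular singular points with exponents $0$ and $s+1/2$. Near each of them,
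$$\kappa_s=A_s(\lambda)+B_s(\lambda)(1-\lambda^2)^{s+1/2}$$
with $A_s,B_s$ analytic. The second term carries a factor $\log(1-\lambda^2)$ when $s+1/2$ is an integer.

Since $1-\lambda^2=|\hat x\wedge\hat x'|^2$, the singular part of $\mathcal K$ is a smooth multiple of $|v|^q$, where $v=\hat x\wedge\hat x'$. It has an extra factor $\log|v|$ when $q$ is even. For $\Sigma$ the exponent is $q+2$. This gives the stated regularity of $\Xi$ and $\Sigma$.

Now let $s=p-1<1/2$. The recursion gives $b_n\asymp n^{-s-3/2}$ for odd $n$. Hence $\kappa_s'(1^-)=+\infty$, which forces $B_s(1)<0$. At the other endpoint, $\kappa_s(-1)=0$ eliminates the solution of exponent $0$, and positivity of $\kappa_s$ forces $B_s(-1)>0$. So near both endpoints,
$$\mathcal K(x,x')=(\text{smooth})-(\text{smooth and positive})\cdot|x\wedge x'|^q.$$
The last factor is convex and locally Lipschitz in $x$, which gives (2). Expansion (3) follows from $|(e+x)\wedge(e+x')|^2=|x-x'|^2(1+O(|x|^2))$.

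Finally, for unit $x,x'$ at small distance $\delta$, integrating out $|W|$ gives
$$\mathbb E|\nabla f_0(x)-\nabla f_0(x')|^2=c\big(\kappa_{p-1}(1)-\kappa_{p-1}(\lambda)\big)\le C\sigma(\delta)^2.$$
Here $\sigma(\delta)=\delta\sqrt{\log(1/\delta)}$ if $p\ge3/2$, and $\sigma(\delta)=\delta^{q/2}$ otherwise. By the entropy bound of Dudley (1973), a Gaussian field with such increments almost surely has modulus $O(\sigma(\delta)\sqrt{\log(1/\delta)})$. Homogeneity extends this from the sphere to $\Omega$. ∎

## B Proof of Lemma 2

Parts (i)–(iii) adapt standard arguments (Aubin & Cellina, 1984; Bolte & Pauwels, 2021).

**(i)** Only $p=1$ needs proof. Suppose $z$ and $\mathcal K(z(\cdot),x')$ are differentiable at $t$. Applying (2) on both sides of $t$ shows that the derivative of the latter is $\langle\zeta,\dot z\rangle$ for every $\zeta\in\Xi(z(t),x')$. By Fubini's theorem, for a.e. $t$ this holds with $x'=g_j(s)$ for a.e. $s$. Now differentiate under the integral by dominated convergence.

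**(ii)** The compact convex set $\mathcal J_t(x)$ has support function
$$v\mapsto\langle\nabla f_0(x),v\rangle+\sum_j\int_0^t\max_{\zeta\in\Xi(x,g_j(s))}r_j(s)\langle\zeta,v\rangle\,ds.$$
The map $\Xi$ is locally bounded and has closed graph. By Fatou's lemma, this expression is upper semicontinuous in $(t,x,g,r,f_0)$, with the uniform topology on paths and the $C^1$ topology on $f_0$. The resulting upper bounds on $\langle J_i,v\rangle$ pass to weak $L^2$ limits of the Jacobians. A countable dense set of $v$ then gives (4) in the limit.

**(iii)** Use the Euler scheme that freezes $r$ and a choice of $J$ on each step. For a short time its iterates are equi-Lipschitz and stay in a compact subset of $\Omega$. The argument for (ii) applies to a convergent subsequence.

**(iv)** Represent all the decoders by one isonormal process on the Gaussian $L^2$ space of $W$. Their values and gradients converge pointwise in $L^2$. Since $\phi_m'$ is a mixture of shifted step functions, the gradient increments have second moment at most $C|x-x'|$, uniformly in $m$. Kolmogorov's criterion gives tightness, and hence convergence in probability in $C^1_{\rm loc}$.

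The kernels converge locally uniformly. So does every term of $\Xi_m$, except $\langle x,x'\rangle/d$ times the vector
$$d^{-1/2}\,\mathbb E[\phi_m''(Z_x)\phi_m'(Z_{x'})W].$$
This vector also converges locally uniformly at non-parallel pairs, where the density of $(Z_x,Z_{x'})$ is smooth in $(x,x')$. At all pairs, its component along $x$ tends to zero locally uniformly, because $\int|z|\phi_m''(z)\,dz\to0$. Its component along a unit $v\perp x$ is at most
$$d^{-1/2}\,\mathbb E\phi_m''(Z_x)\;\mathbb E\langle W,v\rangle_+\le\frac1{2\pi|x|}.$$
So every limit of $\Xi_m$ along convergent arguments lies in the set (1), and the argument for (ii) applies. ∎

## C Proof of Lemma 3

**Coordinates.** For tuples of $N$ vectors, put $\langle u,v\rangle_\Theta=\sum_{ij}(\Theta^{-1})_{ij}\langle u_i,v_j\rangle$, with norm $\|\cdot\|$. Equation (4) says that $\langle\dot g,v\rangle_\Theta=\sum_ir_i\langle J_i,v_i\rangle$.

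Near the ray through a unit vector $e$, write $g_i=a_i(e+x_i)$ with $x_i\perp e$, and put $u_i=a_ix_i$. Products such as $az$ and $\dot ax$ are taken index by index. Suppose $|x_i|,|z|=O(\rho)$, where $\rho$ is small and $z\perp e$ is fixed. Then
$$\tfrac12\tfrac d{dt}\|u-az\|^2=\sum_ir_ia_i\langle J_i,x_i-z\rangle+O(\rho^2).$$
On an $H$-regular trajectory, (7) therefore gives
$$\tfrac12\tfrac d{dt}\|u-az\|^2\le\sum_ir_ia_i^p\big[f_t(e+x_i)-f_t(e+z)\big]+C\rho^{1+\beta}.\tag{8}$$
This is a form of the regret inequality for online gradient descent (Zinkevich, 2003). Also, whatever the signs of the $r_i$, Lemma 2(i) gives
$$\sum_ir_ia_i^p\Big[\tfrac d{dt}\big(f_t(e+x_i)\big)-(\partial_tf_t)(e+x_i)\Big]=\langle\dot u,\dot u-\dot ax\rangle_\Theta\ge\tfrac12\|\dot u\|^2-C\rho^2.\tag{9}$$

**Reduction to one halving.** Put $\eta=\rho^{1+\beta}$ and $T=\eta/\rho^q$. We show that if all angles on $[t,t_0+h]$ are at most $\rho\le\rho_0$, then all angles on $[t+CT,t_0+h]$ are at most $\rho/2$. Since $1+\beta>q$, the successive waiting times sum to $O(\rho_0^{1+\beta-q})$. This is less than $h/2$ for small $\rho_0$, which proves the lemma. The constants below do not depend on $\rho$, $h$, or the small parameter $\delta_0$.

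Take $e=\hat g_1(t)$, so that the $x_i$ stay in $\mathbb B=\{x\perp e:|x|\le2\rho\}$. Change time by $d\tau=k_1\sum_jr_ja_j^p\,dt$, starting from $\tau=0$. This change is bi-Lipschitz, and $\tau\le C$ throughout. The weights $w_i=r_ia_i^p/\sum_jr_ja_j^p$ are Lipschitz and satisfy $|w_i/\mu_i-1|\le2\delta_0$.

Let $V_\tau(x)=k_0\tau/k_1-f_\tau(e+x)$. By (3),
$$\partial_\tau V_\tau(x)=\ell_\tau(x)+O(\rho^2),\qquad \ell_\tau(x)=\sum_jw_j(\tau)|x-x_j(\tau)|^q.\tag{10}$$
By (7), $V_\tau$ satisfies Jensen's inequality on $\mathbb B$ up to an error $C\eta$.

**Step 1: every feature nearly minimizes $V_\tau$.** Put $A_z=\sum_iw_iV_\tau(x_i)-V_\tau(z)$ and $A=\max_{z\in\mathbb B}A_z$. Then $0\le V_\tau(x_i)-\min_{\mathbb B}V_\tau\le CA$. From (8)–(10) and $\sum_iw_i'=0$,
$$\tfrac{k_1}2\big(\|u-az\|^2\big)'\le-A_z+C\eta,\tag{11}$$
$$A_z'\le\sum_iw_i\ell_\tau(x_i)-\ell_\tau(z)+CA+C\rho^2.\tag{12}$$
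Fix $\tau\ge T$, and let $z$ minimize $V_\tau$. Integrating (11) over $[\tau-T,\tau]$ gives a time $s$ in this interval with
$$A_z(s)\le C\rho^2/T+C\eta\le C\eta,$$
where we used $\beta<q/2$. Since $|V_s-V_\tau|\le CT\rho^q=C\eta$, also $A(s)\le C\eta$. By (12), $A'\le CA+C\rho^q$ almost everywhere, so Gronwall's inequality gives $A(\tau)\le C\eta$.

Shift the time origin by $T$. From now on, $A\le C\eta$ at all times.

**Step 2: comparison with the past.** Define
$$S(s,\tau)=\sum_{ij}\mu_i\mu_j|x_i(s)-x_j(\tau)|^q,\qquad S(\tau)=S(\tau,\tau),$$
$$\bar S(\tau)=\frac1\tau\int_0^\tau S(s)\,ds,\qquad P(\tau)=\frac1\tau\int_0^\tau S(s,\tau)\,ds.$$
Integrate (12) over $[0,\tau]$ with $z=x_i(\tau)$. Step 1 gives $A_z(0)\le C\eta$ and $A_z(\tau)\ge-C\eta$. Averaging over $i$ with weights $\mu_i$, we obtain
$$P\le(1+C\delta_0)\bar S+C\eta/\tau.\tag{13}$$

**Step 3: the spread decays.** We claim that, for some $\nu\in(0,1)$,
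$$\bar S(\tau)\le C\rho^q(T/\tau)^\nu\qquad\text{for }\tau\ge T.\tag{14}$$

*Case $q>1$.* Each $\ell_s$ is $c\rho^{q-2}$-strongly convex on $\mathbb B$. Evaluate $V_\tau=V_0+\int_0^\tau\ell_s\,ds+O(\eta)$ at the midpoint of $x_i(\tau)$ and $x_j(\tau)$. Approximate convexity of $V_0$ and Step 1 give
$$\tau\rho^{q-2}|x_i(\tau)-x_j(\tau)|^2\le C\eta.$$
So $S(\tau)\le C\rho^q(T/\tau)^{q/2}$, and (14) holds with $\nu=q/2$.

*Case $q=1$.* Let $\bar\ell_s(z)=\sum_j\mu_j|z-x_j(s)|$. Let $D(s,\tau)=2S(s,\tau)-S(s)-S(\tau)\ge0$ be the energy distance (Székely & Rizzo, 2013). We need two facts.

First,
$$\sup_z|\bar\ell_s(z)-\bar\ell_\tau(z)|+|S(s)-S(\tau)|\le CD(s,\tau).\tag{15}$$
The second term is at most twice the first. On a line, with distribution functions $\Phi_s,\Phi_\tau$, the first term is at most $\int|\Phi_s-\Phi_\tau|$, while $D=2\int(\Phi_s-\Phi_\tau)^2$. The difference $\Phi_s-\Phi_\tau$ takes values in a finite set determined by $\mu$, so these integrals are comparable. The general case follows by averaging over projections, since $|x|=c\,\mathbb E|\langle W,x\rangle|$.

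Second, there is $c_*>0$ such that the convex hull of the $x_j(s)$ always contains a point $z$ with
$$\bar\ell_s(z)\le(1-c_*)S(s).\tag{16}$$
Otherwise, by translation, scaling and compactness, some configuration has $\min\bar\ell=S=1$. Since $S=\sum_i\mu_i\bar\ell(x_i)$, all its points minimize the convex function $\bar\ell$. Then $\bar\ell$ is constant on the segment between two distinct points, so each $|\cdot-x_j|$ is affine there. All the points therefore lie on the line through the segment, outside its interior. Zero slope means that each side has mass $1/2$, contrary to the hypothesis.

Now put $\bar D=\tau^{-1}\int_0^\tau D(s,\tau)\,ds$, and choose $\sigma\le\tau/2$ with $D(\sigma,\tau)\le2\bar D$. Take $z$ from (16) at time $\sigma$. Up to $C\eta$, the point $z$ minimizes $V_\sigma$ by approximate convexity, and each $x_i(\tau)$ minimizes $V_\tau$. So (10) gives
$$\int_\sigma^\tau\ell_s(x_i(\tau))\,ds\le\int_\sigma^\tau\ell_s(z)\,ds+C\eta.$$
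Average over $i$, divide by $\tau-\sigma$, and apply (15) and (16). This gives
$$S(\tau)\le(1+C\delta_0)(1-c_*)S(\tau)+C\bar D+C\eta/\tau.$$
For small $\delta_0$ we get $S(\tau)\le C(\bar D+\eta/\tau)$. By (15), the same bound holds for $\bar S$. Combining it with (13), and decreasing $\delta_0$ again,
$$\tau\bar S'=S-\bar S=2P-2\bar S-\bar D\le-\nu\bar S+C\eta/\tau$$
for some $\nu\in(0,1/2]$. Integrating $(\tau^\nu\bar S)'\le C\eta\tau^{\nu-2}$ from $T$ proves (14).

**Step 4: the cluster stops drifting.** Let $\bar x(\tau)=\tau^{-1}\int_0^\tau\sum_j\mu_jx_j(s)\,ds$. Jensen's inequality, (13) and (14) give
$$|x_i(\tau)-\bar x(\tau)|\le CP^{1/q}\le C\rho(T/\tau)^{\nu/q}.$$
The same bound holds for $\tau\bar x'=\sum_j\mu_jx_j(\tau)-\bar x$. Integrating it shows that, for all $\tau\ge LT$, every $x_i(\tau)$ lies within $C\rho L^{-\nu/q}$ of $\bar x(LT)$. Choose the constant $L$ so that this is at most $\rho/4$. Angles are at most distances in these coordinates, so the halving is proved. ∎

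## D Proof of Lemma 4

We use the coordinates of Appendix C. On any interval under consideration, $U(t)$ denotes the running maximum of $\|u\|$. At almost every time, either $\dot U=0$, or $\|u\|=U$ and $\frac d{dt}\|u\|=\dot U$.

**Lemma 5 (Trapping).** *Let $1\le p<3/2$, and let a trajectory be $H$-regular on $[t,t+h]$. Suppose that $|x_i(t)|^q\le\delta$ for all $i$, and that*
$$f_t(e+x)\le f_t(e)-c_0|x|^q+\delta\qquad\text{for }x\perp e,\ |x|\le c_0.$$
*If $h>0$ and $\delta\ge0$ are small enough in terms of $H,c_0,\Theta$, then $|x_i|^q\le C\delta$ on $[t,t+h]$.*

*Proof.* Speeds are bounded, so $U\le C(\delta^{1/q}+h)$ is small. By (3), and (8) with $z=0$,
$$\tfrac12\tfrac d{dt}\|u\|^2\le-c\|u\|^q+C(\delta+hU^q+U^{1+\beta}).$$
Since $1+\beta>q$, the right side is negative whenever $\|u\|=U$ and $U^q>C'\delta$. So $U$ cannot increase in that range. ∎

**The collapsed continuation.** On $[t_0,t_1]$ we have $\dot u=0$ and $r>0$, so the $J_i$ are almost everywhere parallel to $e$. Fix such a time $t'<t_1$. By (7), $f_{t'}(e+x)\le f_{t'}(e)+C|x|^{1+\beta}$. As long as the solution stays collapsed,
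$$f_t=f_{t'}+m(t)\,\mathcal K(\cdot,e),\qquad m(t)=\int_{t'}^t\sum_jr_ja_j^p\,ds.$$
Whenever $m(t)>0$, expansion (3) gives
$$f_t(e+x)\le f_t(e)-c|x|^q\qquad\text{for small }x\perp e.\tag{17}$$
Lemma 5 with $\delta=0$ now shows that the collapse cannot end before $t_*$.

Since $pk_0e\in\Xi(e,e)$, the vector $pbe$ remains in $\mathcal J_t(e)$ whatever the signs of the residuals. Thus (6) defines a solution beyond $t_*$. Denote its loss by $\mathcal L_{\rm ray}$.

**Displaced solutions.** For $t_2$ slightly larger than $t_*$, we have $m(t_2)>0$, all residuals are nonzero, and some $r_k<0$. For small nonzero $x\perp e$ and $\zeta\in\mathcal J_{t_2}(e+x)$, we claim that
$$c|x|^q\le f_{t_2}(e)-f_{t_2}(e+x)\le C|x|^q,\qquad c|x|^{q-1}\le|\zeta^\perp|\le C|x|^{q-1},\tag{18}$$
where $\zeta^\perp$ is the component orthogonal to $e$. The upper bounds follow from Lemma 1(b), and the first lower bound is (17). Away from the line through $e$, the function $f_{t'}+m(t_2)\mathcal K(\cdot,e)$ satisfies (7). Together with (17), this gives $-\langle\zeta,x\rangle\ge c|x|^q$, which is the second lower bound.

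Move the time origin to $t_2$. Displace $x_k$ from $0$ to a vector of length $\varepsilon$, and continue by Lemma 2(iii). On an interval $[0,h]$ independent of $\varepsilon$, the $a_i$ and $|r_i|$ are uniformly Lipschitz and bounded above and below. Also $U\le C(\varepsilon+h)$.

For $|x|\le CU$, the further training of the decoder changes the two quantities in (18) by $O(hU^q)$ and $O(hU^{q-1})$. Apply this to the feature with the largest $|x_i|$, and use $(\Theta^{-1}\dot u)_i=r_iJ_i^\perp$. For each fixed $\alpha\in(0,1]$ and small enough $h$, we obtain
$$\|u\|\ge\alpha U\quad\Longrightarrow\quad\|\dot u\|\ge c_\alpha U^{q-1}.\tag{19}$$

Define $\Gamma=\sum_ir_ia_i^p[f_t(e+x_i)-f_t(e)]$. By (3), (9), (18) and $r_k<0$,
$$\Gamma(0)\ge cU(0)^q,\qquad|\Gamma|\le C\|u\|^q+ChU^q,\qquad\dot\Gamma\ge\tfrac12\|\dot u\|^2-CU^q.\tag{20}$$
With $\alpha=1$, (19) gives $\|\dot u\|^2\ge cU^{q-1}\dot U$ almost everywhere. Integrating (20) yields $\Gamma\ge cU^q$ for small $h$.

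The middle bound in (20) then gives $\|u\|\ge\alpha U$ at all times, with $\alpha$ independent of small $h$. We apply (19) again. Since $2q-2<q$ and $U$ is small,
$$\dot\Gamma\ge cU^{2q-2}\ge c\,\Gamma^{2-2/q}.$$
Hence $\Gamma(t)\ge ct^{q/(2-q)}$ on $[0,h]$, uniformly in $\varepsilon$.

**The branch.** Let $\varepsilon\to0$ along a subsequence. By Lemma 2(ii), we obtain a solution that continues the undisplaced state and satisfies $\Gamma\ge cU^q>0$ for $0<t\le h$.

To compare losses, put $b=f_t(e)$ and $\bar r_i=y_i-ba_i^p$. Then $\bar r_i=r_i+a_i^p[f_t(e+x_i)-f_t(e)]$, so $\frac12|\bar r|^2\ge\mathcal L+\Gamma$. By homogeneity and (18),
$$\langle J_i,e\rangle=pa_i^{p-1}f_t(e+x_i)-\langle J_i,x_i\rangle=pa_i^{p-1}b+O(U^q).$$
Together with (3), this shows that $(a,b)$ solves (6) up to an error $O(U^q)$. Gronwall's inequality gives $\frac12|\bar r|^2=\mathcal L_{\rm ray}+O(tU^q)$. Therefore $\mathcal L\le\mathcal L_{\rm ray}-cU^q<\mathcal L_{\rm ray}$ for small $t>0$. ∎

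## E Proof of Theorem 1

**(a)** Let $\Delta(t)$ be the largest distance between the features of two solutions up to time $t$. By Gronwall's inequality, their residuals differ by at most $C\Delta$. While $\Delta$ is small, Lemma 1(a) then gives
$$\Delta(t)\le C\int_0^t\Delta\log(1/\Delta)\,ds.$$
Osgood's criterion yields $\Delta=0$.

Suppose the solution is collapsed on $[t_0,t_1]$, with $t_0$ minimal. Almost surely the initial features are not parallel and $r(0)\ne0$. So $t_0>0$, and $r(t_0)\ne0$ by (5). Since $r_iJ_i^\perp=0$ for all $i$, the gradient $\nabla f_{t_0}(e)$ is parallel to $e$. For $t<t_0$, write
$$\nabla f_t=\nabla f_{t_0}-\sum_j\int_t^{t_0}r_j\,\Xi(\cdot,g_j)\,ds.$$
Each $\Xi(ae,a'e)$ is also parallel to $e$. With $\Delta(t)=\max_{[t,t_0]}\|u\|$, Lemma 1(a) gives $\|\dot u\|\le C\Delta\log(1/\Delta)$. Osgood's criterion, applied backward in time, gives $u=0$ just before $t_0$. This contradicts minimality.

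**(b)** The equations and the law of $f_0$ are invariant under $(f,y)\mapsto(-f,-y)$. We may therefore assume that $y_1=\min_iy_i\ne0$.

*The set $\mathcal O$ is nonempty.* Take $b$ with the sign of $y_1$. Define $a>0$ by $ba_1^p=y_1$, and $ba_j^p=y_1-|y_1|/2$ for $j\ne1$. Then $r_1=0$ and the other residuals are positive. Along (6),
$$\dot r=-Gr,\qquad G_{ij}=a_i^pa_j^p\Big(k_0+\frac{p^2b^2\Theta_{ij}}{a_ia_j}\Big).$$
For small $|b|$ all entries of $G$ are positive, so $\dot r_1<0$. Running (6) briefly backward gives a point $(a^*,b^*)\in\mathcal O$.

Let $\mu_i$ be proportional to $r_i^*(a_i^*)^p$. For $p=1$, each signed sum of the terms $(y_i-ba_i)a_i$ is a nonzero polynomial in $(a,b)$. After a small perturbation within $\mathcal O$, no subset has $\mu$-mass $1/2$.

*An event of positive probability.* Fix a unit vector $e$. For $\delta\in(0,1)$ put
$$f^\delta(x)=b^*\frac{\Sigma(x,e)}{\Sigma(e,e)}-\big(|x^\perp|^2+\delta^2\langle x,e\rangle^2\big)^{p/2}.$$
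The Cameron–Martin space of $f_0$ consists of the functions $x\mapsto\mathbb E[\psi(W)\phi(Z_x)]$ with $\psi\in L^2$. It contains the first term. It also contains the second: take $\psi$ proportional to the bounded density of $\mathcal N(0,I-(1-\delta^2)ee^\top)$ with respect to $\mathcal N(0,I)$.

By Lemma 1 with a larger $\beta$, $f_0$ lies in the separable closure of the smooth functions in $C^{1,\beta}(\mathcal S)$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball around a Cameron–Martin element (Bogachev, 1998). So, for each $\delta$, the event
$$\|f_0-f^\delta\|_{C^{1,\beta}(\mathcal S)}\le\delta,\qquad\max_i|g_i(0)-a_i^*e|\le\delta$$
has positive probability.

*Collapse and branching.* The function $f^\delta$ is a fixed $C^2$ function plus a concave function, and its gradient on $\mathcal S$ is bounded uniformly in $\delta$. On the event above, every solution is therefore $H$-regular on $[0,h]$, with $H$ and $h$ independent of small $\delta$. Decreasing $h$ ensures the weight condition of Lemma 3. Since $p\le q<2$, for small $x\perp e$ we also have
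$$f_0(e+x)-f_0(e)\le C|x|^2-|x|^p+C\delta\le-\tfrac12|x|^q+C\delta.$$
Lemma 5 gives $|x_i|^q\le C\delta$ on $[0,h]$. For small $\delta$, Lemma 3 then gives collapse on $[h/2,h]$.

The state $(a,b)(h)$ lies within $C(h+\delta^{1/q})$ of $(a^*,b^*)$. It belongs to $\mathcal O$ if first $h$ and then $\delta$ are chosen small. Lemma 4 now applies, and different departure times $t_2$ give different loss curves. ∎

## F Proof of Theorem 2

We first study trajectories with $r\equiv y$, which describe the limit $Y\to\infty$. This reduction follows Maennel et al. (2018) and Kumar & Haupt (2024). Step 2 adapts the monotonicity of the normalized margin (Lyu & Li, 2020).

**The event.** Let $\vartheta$ be the encoder's NTK at $(\xi_*,\xi_*)$, and let $g_*$ be the initial feature of $\xi_*$. Put
$$\omega=\sqrt{\vartheta/d},\qquad\lambda_*=\vartheta f_0(g_*)/|g_*|^2.$$
For ReLU, $g_*\sim\mathcal N(0,\vartheta I/2)$, and conditionally $f_0(g_*)\sim\mathcal N(0,|g_*|^2/(2d))$. Thus $\lambda_*/\omega$ is distributed as $Z/\chi_d$, where $Z$ is a standard Gaussian and $\chi_d$ is an independent chi variable. Hence
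$$\mathbb P(\lambda_*\le-\omega)\le\tfrac12\,\mathbb E\,e^{-\chi_d^2/2}=2^{-1-d/2}.$$
Assume from now on that $\lambda_*>-\omega$. By continuity, for any $\varepsilon>0$ we can choose the neighborhood so that $|\Theta_{il}-\vartheta|\le\varepsilon$ and $|g_i(0)-g_*|\le\varepsilon$. In this appendix, constants named $C$ do not depend on $\varepsilon$ or on the training set.

**Step 1: the features grow inside a narrow cone.** Consider any trajectory with $r\equiv y$. Put
$$\bar g=\sum_iy_ig_i,\quad\varrho=|\bar g|,\quad s=\max_i|g_i-\bar g|,\quad\bar J=\sum_iy_iJ_i,\quad Q=\sum_iy_if_t(g_i).$$
For a suitable $C$, the quantity $M(t)=C(1+\int_0^t\sum_iy_i|g_i|)$ bounds all Jacobians. It also bounds the constant with which $f_t-f_0$ satisfies (2) on $\mathcal S$.

Work on the maximal interval on which $M\le L\varrho$ and $s\le\sigma\varrho$, with $L$ and $\sigma$ to be chosen. There $|\dot g_i-\vartheta\bar J|\le\varepsilon M$ and $|Q-\langle\bar J,\bar g\rangle|\le Ms$. Since $\mathcal K(x,x)=|x|^2/d$,
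$$\dot Q=\|\dot g\|^2+\sum_{il}y_iy_l\mathcal K(g_i,g_l)\ge\vartheta|\bar J|^2-\varepsilon M^2+\varrho^2/d-Cs\varrho.$$
For $\lambda=\vartheta Q/\varrho^2$, these estimates give
$$|\dot\varrho/\varrho-\lambda|\le C_L(\varepsilon+\sigma),\qquad\dot\lambda\ge\omega^2-\lambda^2-C_L(\varepsilon+\sigma).$$
Moreover $|\lambda(0)-\lambda_*|\le C\varepsilon$. So for small $\varepsilon$ and $\sigma$, we have $\lambda>-\omega$ throughout, and $\lambda\ge3\omega/4$ after a time depending only on $\lambda_*$ and $\omega$. Consequently
$$\varrho(t')\le Ce^{-\omega(t-t')/2}\varrho(t)\qquad\text{for }t'\le t,$$
with $C$ independent of $L$. It follows that
$$M\le C\varrho,\qquad s\le2\varepsilon+2\varepsilon\int_0^tM\le C\varepsilon\varrho.$$
Choose $L$ large, then $\sigma$ small, then $\varepsilon$ small. Both defining inequalities remain strict, so these bounds hold for all time. In particular, the features stay uniformly away from the origin.

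**Step 2: the cone closes along a sequence of times.** Now fix the training set. The symbols $O$ and $o$ refer to $t\to\infty$ and may depend on it.

Let $R=\|g\|\asymp\varrho$ and $\Lambda=\dot R/R=Q/R^2$. By Step 1, $\Lambda$ is bounded, $\int_0^tR=O(R)$, and $1/R$ is integrable. In the reproducing kernel Hilbert space of $\mathcal K$, the function $\psi=f_t-f_0$ satisfies
$$\langle\psi,\dot\psi\rangle_{\mathcal K}=\sum_iy_i\psi(g_i)=Q+O(R).$$
Integration gives $\|\psi\|_{\mathcal K}^2=R^2+O(R)$. Cauchy–Schwarz then gives $\|\dot\psi\|_{\mathcal K}^2\ge\Lambda^2R^2-O(R)$. Since $\dot Q=\|\dot g\|^2+\|\dot\psi\|_{\mathcal K}^2$,
$$\dot\Lambda\ge\big\|\tfrac d{dt}(g/R)\big\|^2-O(1/R).$$
So $\frac d{dt}(g/R)$ is square integrable and $\Lambda$ converges. By Step 1, its limit is at least $\omega/2$.

Choose times $t_k\to\infty$ at which (4) holds and $\dot g=\Lambda g+o(R)$. At time $t_k$, use the coordinates of Appendix C with $e=\hat g_l$, where $l$ maximizes $f(\hat g_l)$. Then $f(e+x_i)\le|e+x_i|f(e)\le f(e)+M|x_i|^2$. Hence
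$$\langle J_i,x_i\rangle\le f(e+x_i)-f(e)+M|x_i|^2+O(1)\le2M|x_i|^2+O(1).$$
Since $M\le Ca_i$, we obtain
$$\Lambda\|u\|^2+o(R^2)=\langle\dot g,u\rangle_\Theta=\sum_iy_ia_i\langle J_i,x_i\rangle\le C\max_i|u_i|^2+O(R).$$
On the other hand $u_l=0$, so Cauchy–Schwarz gives
$$|u_i|^2=|u_i-u_l|^2\le(\Theta_{ii}-2\Theta_{il}+\Theta_{ll})\|u\|^2\le4\varepsilon\|u\|^2.$$
If $4C\varepsilon<\omega/2$, we conclude that $u(t_k)=o(R)$.

It follows that $\langle J_i,e\rangle=f(e)+o(R)$, and so $\Lambda a=f(e)\Theta y+o(R)$. The normalized weights at $t_k$ therefore converge to
$$\mu_i=\frac{y_i(\Theta y)_i}{y^\top\Theta y}.$$
Each signed sum of the numerators is a nonzero homogeneous polynomial in $y$. Thus, for almost every $y$, no subset has $\mu$-mass $1/2$.

On $[t_k,t_k+1]$, the tuple $g/R$ varies by $o(1)$. Dividing $g$ and $f$ by $R(t_k)$ preserves (4), because $p=1$. By Step 1, the rescaled trajectory is $H$-regular on this interval, with $H$ independent of $k$. So for large $k$ it satisfies the hypotheses of Lemma 3 with $h=1$, even with $\delta_0$ and $\rho_0$ halved.

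**Step 3: finite labels.** Take any $Y_n\to\infty$ and any solutions with labels $Y_ny$. It suffices to show that the conclusions hold for all large $n$ along some subsequence.

In the time $Y_nt$, these solutions are trajectories with coefficients $y_i-f(g_i)/Y_n$. The coefficients are bounded, because the loss decreases. By Gronwall's inequality, the features and Jacobians are bounded on bounded time intervals. Hence the coefficients tend to $y$ in Lipschitz norm on such intervals.

Stop each solution if a feature norm falls to half the lower bound of Step 1. By Lemma 2(ii), a subsequence converges locally uniformly to a trajectory with $r\equiv y$. Step 1 then forces the stopping times to infinity.

Fix $k$ as in Step 2 for this limit, taking $H$ there larger than needed. For large $n$, Lemma 3 applies to the rescaled $n$-th solution on $[t_k,t_k+1]$. This solution therefore collapses, with all residuals positive so far. By Step 1 it has $b>0$ and $\max_ia_i<\frac32\min_ia_i$, provided $\varepsilon$ is small.

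It remains to check that $(a,b)\in\mathcal O$. For ReLU, (6) reads
$$\dot a=b\,\Theta r,\qquad\dot b=\langle a,r\rangle/d,\qquad\dot r=-(b^2\Theta+aa^\top/d)\,r.$$
While $r>0$, both $a$ and $b$ increase and stay bounded. Moreover $\dot a_i/\dot a_l\le(\vartheta+\varepsilon)/(\vartheta-\varepsilon)<3/2$, so $a_i/a_l<3/2$ persists. If $r$ stayed positive forever, it would tend to zero, because $\Theta$ is positive definite. This would give $y_i/y_l\le3/2$ for all $i,l$, contrary to the hypothesis.

So some residual vanishes at a first time. At that time $r\ne0$, since $r$ solves a linear equation. The matrix of this equation has positive entries, so every vanishing residual has negative derivative. Hence $(a,b)\in\mathcal O$, and Lemma 4 completes the proof. ∎
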